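# The Price of an Unknown Causal Graph in Non-stationary Delayed Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that observes a structural equation model without noise might expect to learn the causal graph once and never pay for it again. We show that this fails as soon as the rewards can change. We study the non-stationary delayed combinatorial semi-bandit with causally related rewards and determine its minimax regret, up to logarithmic factors, for every class of graphs with bounded influences. With $\Upsilon$ change points and a horizon $T$ above an explicit polynomial threshold, the regret is of order $H\sqrt{(\Upsilon+1)T}+\sqrt{\Psi_\Upsilon T}$. The first term has a closed form and is the regret of an agent that knows the graph. The second is a new tree parameter that measures how much influence the class can conceal in silent arms. Not knowing the graph is free in a stationary environment, but a single change point can multiply the regret by $\sqrt N$, where $N$ is the number of arms. This factor is the largest possible, and it occurs on sparse graphs of depth one. Unlike in ordinary semi-bandits, optimal adaptation to an unknown number of change points is impossible.

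## I. Introduction

Ghoorchian and Maghsudi [1] introduced the non-stationary delayed combinatorial semi-bandit with causally related rewards, or NDC bandit. An agent selects at most $s$ of $N$ base arms. Their instantaneous rewards propagate through a fixed, unknown graph, and the agent sees the inputs and outputs after a delay $D$. The mean rewards change at $\Upsilon$ unknown instants. The motivating task is to locate the regions that drive an epidemic.

The policy in [1] combines graph estimation with discounted confidence bounds. Its regret bound is linear in $T$ for a fixed discount factor, and at least linear for every discount factor when the longest path has at most $2s$ edges. Its analysis treats the graph as exactly known after $N+D+1$ rounds. A natural target for improvement is therefore the regret of an agent that is given the graph.

We prove that this target is out of reach. An arm whose instantaneous reward is zero excites nothing, so selecting it reveals nothing about its influence. A region without cases does not show how far an outbreak would spread from it. In a stationary environment such an arm can be ignored. In a changing one, the agent must monitor it as if it were as influential as prior knowledge permits.

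Our contributions are as follows.

1. We prove a lower bound for every class of graphs, that is, for every form of prior knowledge (Theorem 1).
2. We give a policy that matches it up to logarithmic factors (Theorem 2). The policy needs no assumption on gaps or segment lengths, and the delay enters only a lower-order term.
3. We prove a tight trade-off between stationary regret and the regret caused by one change (Theorem 3).

For example, take $s=1$ and the graphs of depth one with at most $\lceil\sqrt N\rceil$ edges of weight at most one. Up to logarithmic factors, the minimax regret is:

| | $\Upsilon=0$ | $1\le\Upsilon\le N$ | $\Upsilon\ge N$ |
|---|---|---|---|
| Graph known | $\sqrt{NT}$ | $\sqrt{N\Upsilon T}$ | $\sqrt{N\Upsilon T}$ |
| Graph unknown | $\sqrt{NT}$ | $N\sqrt T$ | $\sqrt{N\Upsilon T}$ |

When the graph is unknown, one change point costs as much as $N$ of them.

### A. Related Works

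Causally related rewards were introduced in [2] and extended to changing graphs in [3] and to nonlinear relations in [4]. Lower bounds for stationary linear causal bandits, in a different intervention model, appear in [5]. To our knowledge, no earlier work determines the minimax regret of the NDC bandit, or separates known from unknown graphs in it.

Without causal structure, the optimal dependence on changes and horizon is $\sqrt{(\Upsilon+1)T}$. It is attainable without knowing $\Upsilon$, both for bandits [6] and for linear semi-bandits [7]. Our results show that neither the scaling in $\Upsilon$ nor the adaptivity survives an unknown graph. Delays in changing environments are studied in [8]. The rates for selecting $s$ arms of equal scale are given in [9]. Known unequal reward ranges are treated in [10], and an unknown common range in [11]. The last three works compete with a fixed action.

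We borrow several tools. Hiding a change in a rarely sampled window is the method of Garivier and Moulines [12]. Noiseless versions appear in [13] and in [14], which also proves a trade-off between stationary and one-change regret for ordinary bandits. Our change of measure follows [15]. Our tree parameter and search rule adapt Littlestone's dimension and standard optimal algorithm [16], and their bandit variants [17]. Our sampling rule is a form of inverse gap weighting [18], [19]. Restarting on inconsistent confidence intervals is standard [6], [20].

Section II states the model, and Section III describes the policy. Section IV contains the main theorems, which Section V evaluates on examples. Section VI concludes, and Section VII contains the proofs.

## II. Problem Formulation

Let $1\le s<N$. As in [1], a graph is a nonnegative, strictly upper triangular matrix $\mathbf A$, where $\mathbf A[i,j]$ is the effect of arm $j$ on arm $i$. Let $\mathbf c_i$ be column $i$ of $(\mathbf I-\mathbf A)^{-1}$, and write $|\mathbf c|=\mathbf 1^\top\mathbf c$. The *influence* of arm $i$ is $w_i=|\mathbf c_i|\ge1$. The agent knows a nonempty class $\mathcal A$ that contains $\mathbf A$. We assume only that the supremum $W$ of all influences in the class is finite.

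The instantaneous reward vectors $\mathbf b_t\in[0,1]^N$ are independent over time, with laws fixed in advance. Their means $\boldsymbol\beta_t$ change at most $\Upsilon$ times. We write $L=\Upsilon+1$ and call a maximal interval of constant means a *segment*.

**Game Protocol:** In round $t$, the agent chooses $\mathbf x_t\in\{0,1\}^N$ with at most $s$ ones. At the end of round $t+D$, it receives

$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=\mathbf A\mathbf y_t+\mathbf z_t=\sum_i\mathbf z_t[i]\,\mathbf c_i. \tag{1}$$

**Expected Regret:** The payoff is $\mathbf 1^\top\mathbf y_t$, so arm $i$ has value $f_t[i]=w_i\boldsymbol\beta_t[i]$. Let $S_t^*$ be a set of $s$ arms of largest value, fixed within each segment. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in S_t^*}f_t[i]-\sum_i\mathbf x_t[i]f_t[i]\Big).$$

The minimax regret $\mathcal R^*(\mathcal A,\Upsilon)$ is the infimum over randomized policies of the supremum over graphs and reward laws. Policies may depend on $\mathcal A,s,\Upsilon,D$ and $T$.

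**Tracking Complexity:** Let $u_1\ge\dots\ge u_N$ be the sorted influences of $\mathbf A$. Put $v_j=u_ju_{j+s}$ for $j\le N-s$, and $v_j=0$ otherwise. Define

$$H(\mathbf A)=\sum_{j\le s}\sqrt{v_j}+\sqrt{s\sum_{j>s}v_j},\qquad H=\sup_{\mathbf A\in\mathcal A}H(\mathbf A). \tag{2}$$

**Concealment Complexity:** A *view* $V$ is a set of arms together with their columns in some graph of $\mathcal A$. It *supports* a level $\theta>0$ if at least $s$ of its arms have influence at least $\theta$. An *ambush* at $V$ consists of:

- a view $V'$ that extends $V$, possibly trivially, and supports a level $\theta$;
- a nonempty set $O$ of arms outside $V'$;
- for each $i\in O$, a column $\mathbf c_i$ with $|\mathbf c_i|\ge\theta$ such that $V'+(i,\mathbf c_i)$ is a view.

The views $V'+(i,\mathbf c_i)$ are its *children*, and they may come from different graphs. Its *mass* is $\theta\sum_{i\in O}|\mathbf c_i|$. Intuitively, checking a silent arm costs about $\theta$, while overlooking arm $i$ may cost $|\mathbf c_i|$ per round. Set $\psi_0(V)=\infty$ and

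$$\psi_k(V)=\sup_{\text{ambushes at }V}\ \min\Big\{\text{mass},\ \min_{\text{children }V''}\psi_{k-1}(V'')\Big\}, \tag{3}$$

where an empty supremum is zero. Finally, let $\psi_k=\psi_k(\emptyset)$ and $\Psi_\Upsilon=\sum_{k=1}^\Upsilon\psi_k$. In particular, $\Psi_0=0$.

Throughout, $m=1+\lfloor\log_2N\rfloor$ and $\Lambda=36\ln(2NT)$. The symbols $\tilde O$ and $\tilde\Theta$ hide only universal constants and powers of $\ln(2NT)$.

## III. Decision-Making Strategy

The policy has two parameters. The parameter $\lambda>0$ is its budget per round for searching the graph, and $\eta>0$ controls the exploration of arms whose influence is known.

### A. Online Graph Search under Delayed Feedback

An arm is *hidden* until the agent receives a nonzero instantaneous reward from it. From then on it is *resolved*. The policy selects at most one hidden arm per round, so (1) yields the exact column of each arm when it becomes resolved. Let $V_t$ be the view formed by the arms resolved at the start of round $t$.

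The search favors arms that could be influential without simplifying the remaining class. For each of the $m$ powers of two $k\le N$, let

$$d_k(V)=\max\{j\ge0:\psi_j(V)>\psi_k\}.$$

Given $V$ and $\theta$, and an arm $i$ outside $V$, define

$$\omega_k(i)=\sup\big\{|\mathbf c|:\ V+(i,\mathbf c)\text{ is a view},\ |\mathbf c|\ge\theta,\ d_k(V+(i,\mathbf c))=d_k(V)\big\},$$

$$\nu(i\mid V,\theta)=\frac1m\sum_k\frac{\omega_k(i)}{\sum_j\omega_k(j)}, \tag{4}$$

with $0/0=0$. Thus $\sum_i\nu(i\mid V,\theta)\le1$.

### B. Pessimistic Decision Vector Selection

Let $\pi_t[i]$ be the conditional probability that arm $i$ is selected in round $t$. For an interval $I$, let $P_i(I)=\sum_{t\in I}\pi_t[i]$ and $Z_i(I)=\sum_{t\in I}\mathbf z_t[i]$. When $P_i(I)>0$, form the confidence interval

$$\Big[\frac{(\sqrt{Z_i(I)}-\sqrt\Lambda)_+^2}{P_i(I)},\ \frac{(\sqrt{Z_i(I)}+\sqrt\Lambda)^2}{P_i(I)}\Big]. \tag{5}$$

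The policy runs in epochs. If the current epoch began in round $e$, let $\mathcal C_t[i]$ be the intersection of $[0,1]$ with the intervals (5) over all $I\subseteq[e,t-D-1]$. If some $\mathcal C_t[i]$ is empty, a new epoch begins in round $t$ and all these sets are reset to $[0,1]$. For a resolved arm, put $\ell_t[i]=w_i\min\mathcal C_t[i]$.

We add $s$ dummy arms, which represent unused slots. They are treated as resolved arms with $w=\ell=f=0$, but they do not belong to $V_t$. Set $g_{t,i}\equiv0$ for hidden arms. For resolved arms, set

$$g_{t,i}(\theta)=\begin{cases}1,&\theta\le\ell_t[i],\\[2pt] \min\Big\{\dfrac12,\dfrac{\eta\,\phi(w_i\theta)}{\theta-\ell_t[i]}\Big\},&\ell_t[i]<\theta\le w_i,\\[6pt] 0,&\theta>w_i,\end{cases} \tag{6}$$

where $\phi(y)=\min\{\sqrt y,\,y/\kappa\}$ and $\kappa=H/s$.

Each $g_{t,i}$ is left-continuous. It is nonincreasing because $\theta/(\theta-\ell)$ is nonincreasing for $\theta>\ell\ge0$. Hence there is a largest $\theta_t\ge0$ with $\sum_ig_{t,i}(\theta_t)\ge s$. We can then choose

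$$p_t[i]\in[g_{t,i}(\theta_t+),\,g_{t,i}(\theta_t)]\quad\text{with}\quad\sum_ip_t[i]=s.$$

Arms with $\ell_t[i]>\theta_t$ have $p_t[i]=1$. By the maximality of $\theta_t$, their number is $s-k_t$ for some $k_t\ge1$. We call the other resolved arms *marginal*.

A round is an *alert* if an epoch begins in it or an arm is newly resolved in it. Let $r_t$ count the rounds since the latest alert, with $r_t=1$ at an alert. Probing is *on* if $\theta_tw_j\le H^2$ for every resolved arm $j$. In that case, each hidden arm receives

$$\pi_t[i]=\min\Big\{\frac1{2N},\ \frac{\lambda\,\nu(i\mid V_t,\theta_t)+5W\Lambda/r_t}{\theta_t}\Big\}, \tag{7}$$

where division by zero gives $\infty$. Otherwise hidden arms receive $\pi_t[i]=0$. Let $q_t\le1/2$ be the sum of these probabilities.

**Algorithm 1.** Start an epoch in round 1. In each round $t$:

1. Update the resolved arms and the sets $\mathcal C_t[i]$, restarting if necessary.
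2. Compute $\theta_t$ and $p_t$.
3. Draw a set of exactly $s$ arms with inclusion probabilities $p_t$.
4. Independently draw at most one hidden arm, with probabilities $\pi_t[i]$. If one is drawn, it replaces a uniformly chosen marginal arm of the set.
5. Select the resulting set.

Step 3 is possible because the polytope of vectors in the unit cube with sum $s$ has integral vertices. A marginal arm is selected with probability $\pi_t[i]=p_t[i](1-q_t/k_t)$. Hence $\pi_t[i]\ge p_t[i]/2$ for all arms.

## IV. Theoretical Analysis

**Theorem 1.** *For every class $\mathcal A$, all $s,\Upsilon,D$, and every $T\ge3LNW^2$,*

$$\mathcal R^*(\mathcal A,\Upsilon)\ge\max\Big\{\frac{H\sqrt{LT}}{182\,m},\ \frac1{23}\sqrt{\frac{\Psi_\Upsilon T}{m}}\Big\}.$$

*The bound holds already for independent Bernoulli rewards.*

*Proof.* See Appendix VII-B1. ∎

**Theorem 2.** *There is a universal constant $C$ such that, for all $\eta,\lambda>0$ and all $\Upsilon$, Algorithm 1 satisfies the following on every instance with $\mathbf A\in\mathcal A$ and at most $\Upsilon$ change points:*

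$$\mathcal R_T\le\lambda T+\frac{2m\Psi_\Upsilon}{\lambda}+CH\Big(\eta T+\frac{L\Lambda^2}{\eta}\Big)+CLNW\Lambda(D+N\Lambda).$$

*Proof.* See Appendix VII-B2. ∎

**Corollary 1.** *If $T\ge T_0:=LN^2W^2(D+N)^2$, then*

$$\mathcal R^*(\mathcal A,\Upsilon)=\tilde\Theta\big(H\sqrt{LT}+\sqrt{\Psi_\Upsilon T}\big). \tag{8}$$

*Proof.* In Theorem 2, take $\eta=\Lambda\sqrt{L/T}$ and $\lambda=\sqrt{2m\Psi_\Upsilon/T}+1/T$. Since $H\ge1$, the last term is at most $C\Lambda^2H\sqrt{LT}$. Theorem 1 applies because $T_0\ge3LNW^2$. ∎

This tuning uses $\Upsilon$. In general, some knowledge of $\Upsilon$ is necessary.

**Theorem 3.** *Let $\psi_1>0$ and $\psi_1/8\le\rho\le\psi_1T/(8W)$. A policy with regret at most $\rho$ on all stationary instances has regret at least $\psi_1T/(128\rho)$ on some instance with at most one change point.*

*Proof.* See Appendix VII-B1. ∎

The trade-off is tight up to logarithmic factors when $H\sqrt T\le\rho\le\sqrt{\psi_1T}$ and $T\ge T_0$. Indeed, with $\lambda=\rho/T$ and $\eta=\Lambda/\sqrt T$, Theorem 2 gives a single policy with regrets $\tilde O(\rho)$ and $\tilde O(\psi_1T/\rho)$ in the two cases.

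## V. Analysis of Examples

In this section we assume $T\ge T_0$ and evaluate (8) analytically.

**Proposition 1.**

1. *For every class and every $k\ge1$, $\psi_k\le(N-s)\sup_{\mathbf A\in\mathcal A}v_{\lceil k/2\rceil}(\mathbf A)$.*
2. *If $\mathcal A$ consists of one graph, then $\psi_k\le H^2$ for all $k\ge1$.*
3. *If $s\le N-2$ and $\mathcal A$ consists of all graphs with given sorted influences, then*
$$\frac{N-s}6\sum_{j\le\Upsilon}v_j\le\Psi_\Upsilon\le2(N-s)\sum_{j\le\Upsilon}v_j.$$
4. *Let $s=1$, and let $E$ be an integer with $2\le E\le N/2$. Let $\mathcal A$ consist of the graphs with at most $E$ edges, weights in $[0,1]$, and no directed path of two edges. Then $H=\Theta(E+\sqrt N)$, and for $\Upsilon\ge1$,*
$$NE^2/8\le\Psi_\Upsilon\le14NE^2+2N\Upsilon.$$

*Proof.* See Appendix VII-C. ∎

### A. Known Graphs and Known Influences

By part 2, every known graph has minimax regret $\tilde\Theta(H(\mathbf A)\sqrt{LT})$. Now suppose the agent knows the influences but not which arm has which. By part 3, the regret becomes

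$$\tilde\Theta\Bigg(H\sqrt{LT}+\sqrt{(N-s)\,T\sum_{j\le\Upsilon}v_j}\Bigg).$$

Define the *price of the unknown graph* as $\mathcal R^*(\mathcal A,\Upsilon)/\sup_{\mathbf A\in\mathcal A}\mathcal R^*(\{\mathbf A\},\Upsilon)$. For $\Upsilon=0$, it is $\tilde\Theta(1)$ for every class. Since $jv_j\le\sum_iv_i\le H^2$, part 1 gives $\Psi_\Upsilon\le2m(N-s)H^2$. The price is therefore always

$$\tilde O\big(1+\sqrt{(N-s)/L}\big).$$

This is attained for all $\Upsilon\ge1$ and $s\le N-2$ by the influences $(N^2,1,\dots,1)$, for which $H\le3N$ and $v_1=N^2$.

### B. Sparse Graphs

For the class in part 4,

$$\mathcal R^*(\mathcal A,\Upsilon)=\tilde\Theta\Big((E+\sqrt N)\sqrt{LT}+E\sqrt{NT}\,\mathbb 1\{\Upsilon\ge1\}\Big).$$

Taking $E=\lceil\sqrt N\rceil$ and $N\ge6$ gives the table in Section I. For this class, apply Theorem 3 with $\rho=N^{3/4}\sqrt T$. Every policy has either stationary regret above $N^{3/4}\sqrt T$ or one-change regret $\Omega(N^{5/4}\sqrt T)$. It thus misses one of the two minimax rates by a factor $N^{1/4}$, up to logarithms.

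## VI. Conclusion

We characterized the minimax regret of the NDC bandit for every bounded class of causal graphs. A fixed graph, observed without noise, can still dominate the regret, because the environment decides when each arm reveals its influence. The effect requires rewards that can vanish, such as the Bernoulli rewards in the experiments of [1]. If rewards are always positive, selecting each arm once reveals the graph and the known-graph rate applies.

We have not optimized the logarithmic factors or the additive term, so the exact regret for $T<T_0$ remains open. We also make no claim that (4) can be computed efficiently for arbitrary classes.

## VII. Appendix

### A. Notations

The letter $C$ denotes a universal constant that may vary between lines. Let $\mathcal F_t$ be generated by all rewards and randomization through round $t$, whether observed or not.

We use three properties of (3).

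- **(P1)** $\psi_k(V)$ does not increase when $V$ is extended, since an ambush at an extension is an ambush at $V$. By induction, it is nonincreasing in $k$.
- **(P2)** $\psi_k(V)=0$ for $k>N-s$, since the first ambush needs $s$ revealed arms and each child adds another.
- **(P3)** For $k\ge1$, $\psi_k(V)\in\{0\}\cup[1,NW^2]$. This follows by induction, since any level $\theta$ can be replaced by $\max\{\theta,1\}$.

For Algorithm 1, we partition time into *phases*. In each segment, the rounds before its first alert form a *waiting phase*. This is the whole segment if it has no alert. The remaining rounds are cut at epoch starts into *alerted phases*.

Every phase lies in one segment and one epoch. Every alerted phase begins with an alert. No arm changes status during a waiting phase. Since round 1 is an alert, there are at most $\Upsilon$ waiting phases.

### B. Main Results

#### 1) Proofs of Theorems 1 and 3

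All rewards in this part are independent Bernoulli variables, and the policy is fixed.

Consider an ambush $(V',\theta,(\mathbf c_i)_{i\in O})$. Suppose the means have been specified up to some time and vanish outside $V'$. The *quiet continuation* lasts $T'$ further rounds. It gives value $\theta/2$ to $s$ arms of $V'$ with influence at least $\theta$, and value zero to all other arms. By (1), the law of the interaction is the same for all graphs consistent with $V'$.

**Lemma 1.** *Let the mass be at least $\psi>0$, and let $\psi/4\le\rho\le\psi T'/(4W)$. Suppose the regret during the quiet continuation is at most $\rho$. Then for some $i\in O$, setting $\boldsymbol\beta[i]=1$ from a suitable round onward makes the regret during these $T'$ rounds at least $\psi T'/(64\rho)$, in every graph consistent with $V'+(i,\mathbf c_i)$.*

*Proof.* Let $n_i$ be the expected number of selections of arm $i$ in the quiet continuation. Each selection of an arm in $O$ costs $\theta/2$, so $\theta\sum_{i\in O}n_i\le2\rho$. Hence some $i\in O$ has $n_i\le2\rho|\mathbf c_i|/\psi$.

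Let $M=\lceil4\rho|\mathbf c_i|/\psi\rceil$. The bounds on $\rho$ give $M\le T'$ and $M\le8\rho|\mathbf c_i|/\psi$. Take $M$ disjoint windows of length $\lfloor T'/M\rfloor\ge T'/(2M)$. In one of them, arm $i$ is selected at most $1/2$ times in expectation. Set $\boldsymbol\beta[i]=1$ from the start of that window.

The two interactions coincide until arm $i$ is first selected after the switch. So with probability at least $1/2$, it is not selected in the window. Each round of the window then costs at least $|\mathbf c_i|-\theta/2\ge|\mathbf c_i|/2$. The regret is at least $T'|\mathbf c_i|/(8M)\ge\psi T'/(64\rho)$. ∎

*Proof of Theorem 3.* Apply Lemma 1 from round 1, with $T'=T$ and $\psi=\psi_1/2$. The quiet continuation is a stationary instance. ∎

*Proof of Theorem 1.* We prove the two bounds separately.

**The concealment term.** Let $k\le\lceil\Upsilon/2\rceil$ satisfy $\psi_k>0$. Put

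$$\psi=\psi_k/2,\qquad T'=\lfloor T/k\rfloor\ge2NW^2,\qquad\rho=\sqrt{\psi T'}/8.$$

By (P3), $\rho$ lies in the range required by Lemma 1. Also $\psi T'/(64\rho)=\rho$.

We build the instance in $k$ stages of length $T'$. Before stage $j$, we hold a view $V$ with $\psi_{k-j+1}(V)>\psi$, outside which all earlier means vanish. Initially $V=\emptyset$. Choose an ambush at $V$ whose mass exceeds $\psi$ and whose children all have $\psi_{k-j}(\cdot)>\psi$.

If its quiet continuation has regret above $\rho$, use that continuation and pass to any child. Otherwise, use the continuation and the child given by Lemma 1. After stage $k$, keep the means constant and choose a graph of $\mathcal A$ consistent with the final view.

This graph is consistent with all earlier views, so every stage has regret at least $\rho$. The instance depends on the policy but not on its random outcomes. It has at most $2k-1\le\Upsilon$ change points. Since $T'\ge T/(2k)$, the regret is at least $\sqrt{k\psi_kT}/16$.

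By (P1), (P2) and $\sum_{k\le N}1/k\le m$,

$$\Psi_\Upsilon\le2\sum_{k\le\lceil\Upsilon/2\rceil}\psi_k\le2m\max_{k\le\lceil\Upsilon/2\rceil}k\psi_k.$$

This proves the second bound, which is trivial when $\Psi_\Upsilon=0$.

**The tracking term.** Fix a graph, reveal it to the agent, and index the arms by decreasing influence. Fix $1\le n\le N-s$. Put $\theta=u_{n+s}/2$ and $T'=\lfloor T/L\rfloor$. For $g=1,\dots,s$, let

$$G_g=\{i\le n:i\equiv g\bmod s\},\qquad U_g=\sum_{i\in G_g}u_i,\qquad\varepsilon_g=\sqrt{\frac{\theta U_g}{32T'}}.$$

The assumption on $T$ gives $\varepsilon_g\le\theta/2$.

Arms $n+1,\dots,n+s$ have value $\theta$, and later arms have value zero. Use $L$ blocks of length $T'$, and keep the final means for any remaining rounds. Independently for each block and each nonempty group, choose no special arm with probability $1/2$. Otherwise choose $i\in G_g$ to be special with probability $u_i/U_g$. A special arm has value $\theta+\varepsilon_g$, and the other arms of $G_g$ have value $\theta-\varepsilon_g$. All Bernoulli means are at most $3/4$.

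The optimal value is $s\theta$ plus the $\varepsilon_g$ of the groups with a special arm. A selected set $S$ has value at most $s\theta+\sum_{i\in S}(f[i]-\theta)$. So the regret of a round is at least

$$\sum_g\varepsilon_g\big(\mathbb 1\{G_g\text{ has an unselected special arm}\}+\#\{\text{selected non-special arms of }G_g\}\big).$$

Fix a block and a group, and condition on all other choices. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the interaction with no special arm and with special arm $i$. Let $n_i$ be the expected number of selections of $i$ in the block under $\mathbb P_0$.

If $\sum_{i\in G_g}n_i\ge T'/4$, the group contributes at least $\varepsilon_gT'/8$. Otherwise, the chain rule and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give

$$\sum_{i\in G_g}\frac{u_i}{U_g}\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\sum_{i\in G_g}\frac{u_i}{U_g}\cdot\frac{16n_i\varepsilon_g^2}{\theta u_i}\le\frac18.$$

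By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. A special arm is thus selected at most $T'/4+T'/4$ times on average, and the group contributes at least $\varepsilon_gT'/4$.

Summing over blocks and groups, and using $T'\ge T/(2L)$, we obtain

$$\mathcal R^*\ge h_n\sqrt{LT}/91,\qquad h_n:=\sum_g\sqrt{u_{n+s}U_g}.$$

It remains to compare $h_n$ with $H(\mathbf A)$. Let $Y_g=\sum_{j\equiv g\bmod s}v_j$. Since $v_j$ is nonincreasing, $Y_g\ge v_g$ and $Y_g\ge s^{-1}\sum_{j>s}v_j$. Hence $H(\mathbf A)\le2\sum_g\sqrt{Y_g}$.

For $n\le j<2n$, we have $v_j\le u_{j-n+1}u_{n+s}$, and the shift $j\mapsto j-n+1$ permutes the residue classes. Splitting the indices into these ranges, with $n$ a power of two, gives $\sum_g\sqrt{Y_g}\le m\max_nh_n$. So $H(\mathbf A)\le2m\max_nh_n$. Taking the supremum over graphs completes the proof. ∎

#### 2) Proof of Theorem 2

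We need four lemmas. The first bounds the total cost of the search rule.

**Lemma 2.** *Let $V_1,\dots,V_n$ be views of one graph. Suppose $V_j$ supports $\theta_j>0$, the arm $i_j$ lies outside $V_j$ and has $w_{i_j}\ge\theta_j$, and $V_{j+1}$ extends $V_j+(i_j,\mathbf c_{i_j})$. Then*

$$\sum_{j=1}^n\frac{\theta_jw_{i_j}}{\nu(i_j\mid V_j,\theta_j)}\le2m\Psi_n.$$

*Proof.* Fix a power of two $k\le N$. If $V$ supports $\theta$, then $\theta\sum_i\omega_k(i)\le\psi_k$. Otherwise, columns that nearly attain the positive suprema $\omega_k(i)$ would form an ambush of mass above $\psi_k$. With $d=d_k(V)$, all its children would have $\psi_d(\cdot)>\psi_k$. This gives $\psi_{d+1}(V)>\psi_k$, contradicting the definition of $d$.

Consequently, adding $i_j$ to $V_j$ either lowers $d_k$, or else $\omega_k(i_j)\ge w_{i_j}$ and the $j$th summand is at most $m\psi_k$. By (P1), $d_k$ never increases under extension and $d_k(\emptyset)\le k-1$. So at most $k-1$ summands exceed $m\psi_k$.

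For $j\le n\le N$, apply this to the largest power of two $k\le j$. The $j$th largest summand is at most $m\psi_{\lceil j/2\rceil}$. Summing over $j$ proves the lemma. ∎

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which*

$$\big|\sqrt{Z_i(I)}-\sqrt{\beta P_i(I)}\big|\le\sqrt\Lambda \tag{9}$$

*for every arm $i$ and every interval $I$ within a segment, where $\beta$ is the mean of arm $i$ on $I$. On $\mathcal E$ there are at most $3L$ phases and $L+N$ alerts. Moreover, if $i$ is resolved in round $t$ and such an interval satisfies $I\subseteq[e,t-D-1]$, then on $\mathcal E$*

$$\big|\sqrt{\ell_t[i]}-\sqrt{w_i\beta}\big|\le2\sqrt{w_i\Lambda/P_i(I)}. \tag{10}$$

*Proof.* Write $Z=Z_i(I)$, $M=\beta P_i(I)$ and $x=\Lambda/9$. The variable $\mathbf z_t[i]\in[0,1]$ has conditional mean $\pi_t[i]\beta$. For $|\alpha|\le1$, convexity and $e^\alpha\le1+\alpha+\alpha^2$ give

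$$\mathbb E\exp\big(\alpha(Z-M)-\alpha^2M\big)\le1.$$

Apply Markov's inequality and a union bound over arms, intervals, and $\alpha=\pm2^{-j}$ with $0\le j<T$. Except with probability $2NT^3e^{-x}\le1/T$, we have $|Z-M|\le|\alpha|M+x/|\alpha|$ in all cases.

If $M\le x$, then $|\alpha|=1$ gives $|\sqrt Z-\sqrt M|\le\sqrt{2x}$. Otherwise, choose $|\alpha|$ between $\frac12\sqrt{x/M}$ and $\sqrt{x/M}$ to get $|Z-M|\le3\sqrt{xM}$. In both cases (9) follows.

Thus (5) contains the true mean whenever $I$ lies in a segment. An epoch can therefore end in a restart only if it meets two segments. There are at most $\Upsilon$ restarts, which gives the two counts. Finally, $\min\mathcal C_t[i]$ belongs to (5), so (9) implies (10). ∎

**Lemma 4.**

1. *Within an epoch, $\ell_t[i]$ and $\theta_t$ are nondecreasing in $t$.*
2. *If $\theta_t>0$, then $V_t$ supports $\theta_t$. If a hidden arm has $w_i\ge\theta_t$, then probing is on.*
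3. *With $B_t=\{i:w_i\ge\theta_t\}$,*
$$\sum_{i\in B_t}(1-p_t[i])\,\phi(w_i\theta_t)\le H,\qquad\sum_{i\in B_t\cap S_t^*}(1-p_t[i])\sqrt{w_i\theta_t}\le H. \tag{11}$$

*Proof.* Within an epoch, the sets $\mathcal C_t[i]$ shrink and the set of resolved arms grows. Hence $\ell_t[i]$, $g_{t,i}(\theta)$ and $\theta_t$ are nondecreasing. The other claims are immediate when $\theta_t=0$, so assume $\theta_t>0$.

Only resolved arms in $B_t$ have $p_t[i]>0$. There must be at least $s$ of them, so $V_t$ supports $\theta_t$. If a hidden arm also lies in $B_t$, then $\theta_t\le u_{s+1}$. Hence $\theta_tu_1\le v_1\le H^2$, and probing is on.

Write $|B_t|=s+n$. The numbers $1-p_t[i]\in[0,1]$ sum to $n$ over $B_t$, and $\theta_t\le u_{s+j}$ for $j\le n$. Since $\phi$ is increasing, the first sum in (11) is at most

$$\sum_{j\le n}\phi(u_j\theta_t)\le\sum_j\phi(v_j)\le\sum_{j\le s}\sqrt{v_j}+\frac sH\sum_{j>s}v_j\le H.$$

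Over $B_t\cap S_t^*$, the numbers $1-p_t[i]$ sum to at most $\min\{n,s\}$. So the second sum is at most $\sum_{j\le s}\sqrt{v_j}\le H$. ∎

The next lemma shows that an arm cannot remain underestimated for long, unless it is hidden during a waiting phase.

**Lemma 5.** *On $\mathcal E$, let $t$ be the $r$th round of a phase, with $r\ge(D+1)\Lambda$. Suppose that in round $t$, arm $i$ is marginal, or it is hidden and the phase is alerted. Then*

$$f_t[i]-\theta_t\le C\Bigg[\sqrt{\frac{w_i\theta_t\Lambda}{r}}+\frac{(\sqrt{w_i\theta_t}+\kappa)\Lambda}{\eta r}+\frac{NW\Lambda}{r}\Bigg].$$

*Proof.* Write $w=w_i$ and $f=f_t[i]$, and assume $f>\theta_t$. Let $a$ be the first round of the phase, and put $a'=a+\lfloor r/2\rfloor$. We use $\Lambda\ge20(1+\log_2T)$.

**Case 1: arm $i$ is hidden in round $a'$.** The phase must be alerted, because statuses are constant in a waiting phase. The interval $I=[a,a'-D-1]$ has at least $r/4$ rounds, and $Z_i(I)=0$.

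For $\tau\in I$, we have $r_\tau\le r$ and $\theta_\tau\le\theta_t<f\le w$. By Lemma 4, probing is on, and (7) gives $\pi_\tau[i]\ge\min\{1/(2N),\,5W\Lambda/(rf)\}$. Then (9) yields

$$\Lambda\ge\frac fWP_i(I)\ge\min\Big\{\frac{rf}{8NW},\ \frac{5\Lambda}4\Big\}.$$

Hence $f\le8NW\Lambda/r$.

**Case 2: arm $i$ is resolved in round $a'$.** It is then marginal in round $t$. Fix $\vartheta\in(\theta_t,f)$, and put $\sigma=\sqrt{w\vartheta}$ and $I=[a',t-D-1]$.

For $\tau\in I$, Lemma 4 gives $\theta_\tau<\vartheta$ and $\ell_\tau[i]\le\ell_t[i]<\vartheta$. Hence $\pi_\tau[i]\ge g_{\tau,i}(\vartheta)/2$, which implies

$$1\le\pi_\tau[i]\Big(4+\frac{2(\vartheta-\ell_\tau[i])}{\eta\phi(\sigma^2)}\Big). \tag{12}$$

Let $Q_\tau=P_i([a',\tau])$, which is zero for $\tau<a'$, and let $Q=P_i(I)$. Call $\tau\in I$ *irregular* if $Q_\tau>\max\{1,2Q_{\tau-D-1}\}$. Within a residue class modulo $D+1$, the value $Q_\tau$ more than doubles between irregular rounds. So there are at most $(D+1)(1+\log_2T)\le r/20$ of them. Since $|I|\ge r/2-(D+1)$, at least $r/4$ rounds of $I$ are regular.

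Every regular round satisfies $\vartheta-\ell_\tau[i]\le6\sigma\sqrt{\Lambda/Q_\tau}$. If $Q_\tau\le1$, this follows from $\vartheta\le\sigma$. Otherwise $Q_{\tau-D-1}\ge Q_\tau/2$, and (10) gives

$$\vartheta-\ell_\tau[i]\le2\sqrt\vartheta\big(\sqrt f-\sqrt{\ell_\tau[i]}\big)\le4\sigma\sqrt{2\Lambda/Q_\tau}.$$

Sum (12) over the regular rounds. Using $\sum_\tau\pi_\tau[i]/\sqrt{Q_\tau}\le2\sqrt Q$ and $\ell_\tau[i]\ge0$, we obtain

$$\frac r4\le4Q+\frac{2}{\eta\phi(\sigma^2)}\min\big\{\vartheta Q,\ 12\sigma\sqrt{\Lambda Q}\big\}. \tag{13}$$

On the other hand, (10) in round $t$ gives $\sqrt f-\sqrt\vartheta\le2\sqrt{w\Lambda/Q}$. Therefore

$$f-\vartheta\le4\sigma\sqrt{\Lambda/Q}+4w\Lambda/Q. \tag{14}$$

If $Q\ge r/32$, the right side of (14) is at most $C(\sigma\sqrt{\Lambda/r}+W\Lambda/r)$. Otherwise, both entries of the minimum in (13) are at least $\eta\phi(\sigma^2)r/16$. Substituting these two bounds into (14) gives

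$$f-\vartheta\le\frac{832\,\sigma^2\Lambda}{\eta\phi(\sigma^2)r}=\frac{832\max\{\sigma,\kappa\}\Lambda}{\eta r}.$$

Letting $\vartheta\downarrow\theta_t$ proves the lemma. ∎

*Proof of Theorem 2.* Let $\delta_t=\sum_{i\in S_t^*}f_t[i]-\sum_i\pi_t[i]f_t[i]$. Then $0\le\delta_t\le sW$ and $\mathcal R_T=\mathbb E\sum_t\delta_t$. The complement of $\mathcal E$ contributes at most $sW$.

Probing removes total probability $q_t$ from the marginal arms. Since $\sum_ip_t[i]=|S_t^*|=s$,

$$\begin{aligned}\delta_t\le{}&\underbrace{q_t\theta_t+\sum_ip_t[i](\theta_t-\ell_t[i])_+}_{\text{exploration}}+\underbrace{\sum_{i\notin S_t^*}p_t[i](\ell_t[i]-f_t[i])_+}_{\text{overestimation}}\\&+\underbrace{\sum_{i\in S_t^*}(1-p_t[i])(f_t[i]-\theta_t)_++q_t\max_{i\text{ marginal}}(f_t[i]-\theta_t)_+}_{\text{underestimation}}.\end{aligned}$$

The sums in the first line run over resolved arms. Let $X_t$ be the part of the underestimation term due to hidden arms when $t$ is in a waiting phase, and let $X_t=0$ otherwise. Steps 1 to 3 bound everything except $X_t$ on $\mathcal E$. Step 4 bounds $\mathbb E\sum_tX_t$ without conditioning.

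**Step 1: exploration.** An arm with $\ell_t[i]<\theta_t$ and $p_t[i]>0$ lies in $B_t$ and has $p_t[i]\le1/2$. By (6),

$$p_t[i](\theta_t-\ell_t[i])\le2\eta(1-p_t[i])\phi(w_i\theta_t).$$

By (11), these terms sum to at most $2\eta H$ per round. By (7), $q_t\theta_t\le\lambda+5NW\Lambda/r_t$. With at most $L+N$ alerts, the total is at most

$$\lambda T+2\eta HT+5(L+N)NW\Lambda^2.$$

**Step 2: overestimation.** Fix a phase $J=[a,b]$ and a non-dummy arm $i\notin S_a^*$, with value $f[i]$. Let $n_t[i]=\sum_{\tau=a}^tp_\tau[i]$. The rounds with $n_t[i]\le2(D+1)$ contribute at most $2(D+1)W$.

In the other rounds, $P_i([a,t-D-1])\ge(n_t[i]-D-1)/2\ge n_t[i]/4$. So (10) gives

$$\ell_t[i]-f[i]\le8\sqrt{w_if[i]\Lambda/n_t[i]}+16W\Lambda/n_t[i].$$

Multiply by $p_t[i]$ and sum over $t$. The contribution of arm $i$ is at most

$$16\sqrt{\Lambda w_if[i]n_b[i]}+CW(D+\Lambda^2).$$

Among the arms outside $S_a^*$, the $j$th largest influence is at most $u_j$. Their $j$th largest value is the $(s+j)$th largest overall, so it is at most $u_{s+j}$. Let $n_{(j)}$ be the $j$th largest of their numbers $n_b[i]$. Then $n_{(j)}\le|J|$ and $\sum_jn_{(j)}\le s|J|$. The rearrangement inequality for three nonnegative sequences and the Cauchy–Schwarz inequality give

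$$\sum_{i\notin S_a^*}\sqrt{w_if[i]n_b[i]}\le\sum_j\sqrt{v_jn_{(j)}}\le\sum_{j\le s}\sqrt{v_j|J|}+\sqrt{s|J|\sum_{j>s}v_j}\le H\sqrt{|J|}.$$

Over at most $3L$ phases, the total is at most $CH\sqrt{\Lambda LT}+CLNW(D+\Lambda^2)$.

**Step 3: underestimation, excluding $X_t$.** Consider the $r$th round of a phase. If $r<(D+1)\Lambda$, the cost is at most $(s+1)W$. Otherwise Lemma 5 applies to every arm that contributes, since a resolved arm with $p_t[i]<1$ is marginal.

For the sum over $S_t^*$, use (11) and $s\kappa=H$. For the maximum, note that $q_t>0$ only when probing is on, in which case $\sqrt{w_i\theta_t}\le H$ for all resolved arms. The round thus costs at most

$$C\Big(H\sqrt{\frac\Lambda r}+\frac{H\Lambda}{\eta r}+\frac{N^2W\Lambda}r\Big).$$

Summing over rounds and phases gives at most

$$CH\sqrt{\Lambda LT}+CHL\Lambda^2/\eta+CLNW\Lambda(D+N\Lambda).$$

**Step 4: hidden arms in waiting phases.** Call a round $t$ of a waiting phase *fresh* if no arm that is hidden in round $t$ has $\mathbf z_\tau[i]>0$ for some $\tau<t$. This event is $\mathcal F_{t-1}$-measurable. If a waiting round is not fresh, pending feedback causes an alert within $D$ rounds. So each waiting phase has at most $D$ such rounds, and together they contribute at most $\Upsilon DsW$.

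Define

$$\xi_t=\mathbb 1\{t\text{ is fresh}\}\sum_{i\text{ hidden}:\ f_t[i]>\theta_t}\frac{w_i\,\mathbf z_t[i]}{\pi_t[i]}.$$

By Lemma 4, probing is on whenever this sum is nonempty, so the denominators are positive. Hence $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge X_t\,\mathbb 1\{t\text{ is fresh}\}$.

If $\xi_t>0$, exactly one hidden arm $i$ is responsible. No later round of that waiting phase is fresh, and arm $i$ is resolved in every later fresh round. So at most $\Upsilon$ rounds have $\xi_t>0$, and their views are nested as in Lemma 2. For each of them, (7) gives

$$\xi_t\le2NW+\frac{\theta_tw_i}{\lambda\,\nu(i\mid V_t,\theta_t)},$$

where the second term is omitted if $\theta_t=0$. When $\theta_t>0$, the view $V_t$ supports $\theta_t$ and $w_i>\theta_t$. Lemma 2 therefore shows that, on every sample path,

$$\sum_t\xi_t\le2NW\Upsilon+2m\Psi_\Upsilon/\lambda.$$

Adding the four steps and using $2\sqrt{\Lambda LT}\le\eta T+L\Lambda/\eta$ proves the theorem. ∎

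### C. Proof of Proposition 1

**Part 1.** Let $0<\psi<\psi_k$. Follow $k$ successive ambushes of mass above $\psi$, each time passing to the child with the largest new influence. Each ambush has $|O|\le N-s$. We obtain one graph, distinct arms $i_1,\dots,i_k$, and levels $\theta_j\le w_{i_j}$ with $\theta_jw_{i_j}>\psi/(N-s)$.

Let $h=\lceil k/2\rceil$. At most $h-1$ indices have $w_{i_j}>u_h$. Also, at most $h-1$ indices have $\theta_j>u_{s+h}$. Otherwise, $h$ such arms and the $s$ arms supporting the earliest of their levels would be $s+h$ distinct arms with influence above $u_{s+h}$. Since $2(h-1)<k$, some index has $\theta_jw_{i_j}\le v_h$. Thus $\psi<(N-s)v_h$.

**Part 2.** In an ambush for a single graph, at least $s+|O|$ arms have influence at least $\theta$. The mass is therefore at most $u_{s+|O|}\sum_{j\le|O|}u_j\le\sum_jv_j\le H^2$.

**Part 3.** The upper bound follows from part 1. For the lower bound, note that $w_1=u_N=1$ in every graph. Any assignment of $u_1,\dots,u_{N-1}$ to arms $2,\dots,N$ is realized by setting $\mathbf A[1,i]=w_i-1$ and all other entries to zero. In these graphs, the column of arm $i$ depends only on $w_i$.

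Let $k\le(N-s)/2$, so that $k+s\le N-1$. Reveal $s$ arms other than arm 1, with influences $u_{k+1},\dots,u_{k+s}$, and take $\theta=u_{k+s}$. In the $j$th ambush, for $j\le k$, offer influence $u_j$ to each of the $N-s-j$ unrevealed arms other than arm 1. Every mass is at least $(N-s)v_k/2$, so $\psi_k\ge(N-s)v_k/2$. The claim follows because $v_k$ is nonincreasing and $\lfloor(N-s)/2\rfloor\ge(N-s)/3$.

**Part 4.** Here $(\mathbf I-\mathbf A)^{-1}=\mathbf I+\mathbf A$, so $\sum_i(w_i-1)\le E$. It follows that $u_j\le1+E/j$ and

$$\sqrt{N-1}\le H(\mathbf A)\le2\Big(\sum_ju_j^2\Big)^{1/2}\le2(\sqrt N+E).$$

Part 1 gives $\psi_k\le N(1+2E/k)^2\le2N+8NE^2/k^2$, which yields the upper bound on $\Psi_\Upsilon$.

Let $d=\lfloor E/2\rfloor$. Consider the graphs in which arm $N$ and one arm $i\in\{d+1,\dots,N-1\}$ each have unit edges to arms $1,\dots,d$. They satisfy $H(\mathbf A)\ge d+1\ge E/2$. Reveal arm $N$, take $\theta=d+1$, and let $O$ contain every possible choice of $i$. This ambush has mass $(N-1-d)(d+1)^2\ge NE^2/8$. ∎
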